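# How many sensors does a known goal save? Bounds and extremal examples for goal-oriented linear Bayesian optimal experimental design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goal-oriented optimal experimental design places $r$ sensors to maximize the expected information gain (EIG) for a chosen prediction. We ask how many sensors are needed to do as well without knowing the prediction. We consider linear Gaussian models with uncorrelated noise, in which each of $d$ candidate sensors gives one scalar reading and is used at most once.

Suppose that at most $n$ eigenvalues of the noise-normalized signal covariance exceed $\lambda$, and that $e^{2\varepsilon}>1+\lambda$. The worst-case number of sensors needed to come within $\varepsilon$ of the optimal $r$-sensor EIG, for all scalar linear goals at once, lies between $\gamma rn$ and $\gamma rn+2n$ for an explicit $\gamma(\lambda,\varepsilon)$. For $\lambda>0$ and all sufficiently large $r$, it is exactly $\lceil\gamma rn\rceil+n-1$. If the forward map has rank $n$, then $(r+2)n-1$ sensors lose nothing, even against sequential designs and for nonlinear goals. For centered Gaussian random goals and mean posterior variance, $O(r\log(ed/r))$ sensors plus an effective dimension suffice in expectation, and we identify the optimal constant for fixed $r/d$.

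## 1. Introduction

Data for an inverse problem are often collected to support a prediction, and the sensors most informative about that prediction can differ from those most informative about the parameter. Goal-oriented optimal experimental design (GOOED) exploits this difference. Attia, Alexanderian and Saibaba [1] developed it for large linear Bayesian problems. Wu, Chen and Ghattas [17] made the optimization inexpensive by combining offline low-rank approximation with online swapping of sensors. The advantage over designs that ignore the goal has been examined numerically, for example in [1, 9].

Here we determine how large that advantage can be, however much the goal-oriented optimization is improved. We call a design *goal-free* if it is chosen from the model alone, and we compare it with the exact goal-oriented optimum for every goal. The smallest goal-free design that keeps up measures how many sensors the goal saves. It is also the size of an array that can be installed before its use is decided.

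The closest earlier results concern models of exact rank $n$. If measurements can be repeated, the Kiefer–Wolfowitz theorem [10] and its exchange versions [12, 15] imply that a D-optimal design with $(r+1)n-1$ measurements dominates every design with $r$. In [17] each candidate is used at most once, and the classical design then loses this property (Section 4.2). Without repetition, the case $r=1$ is the volumetric spanner problem [8, 2], for which maximum-volume submatrices give $2n-1$ sensors [15]. Extracting $r$ disjoint spanners, in the manner of the peeling coresets of [13], gives $r(2n-1)$. We know of no better bound in the literature for general $r$, and of no sharp bound when the spectrum has a tail.

**Contributions.** Under the low-rank hypothesis of [17], we determine the worst-case size of the goal-free design up to an additive $2n$. We determine it exactly when the tail level $\lambda$ is positive and $r$ is large (Theorem 3.1). The design comes from a swapping algorithm whose objective caps the influence of each sensor.

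For exact rank $n$, the size $(r+2)n-1$ has the optimal leading term $rn$, about half the peeling bound when $r$ and $n$ are large. That guarantee also covers nonlinear goals, non-Gaussian priors and sequential designs (Corollary 3.5). For Gaussian random goals and mean posterior variance, the saving is only logarithmic in $d/r$, apart from an additive effective dimension (Theorem 3.6).

Section 2 fixes notation, Section 3 proves the upper bounds, and Section 4 constructs the examples that give the lower bounds.

## 2. Background

### 2.1. Linear Bayesian inverse problem

The $d$ candidate sensors observe $\mathbf F_d\mathbf m$ with Gaussian noise of positive diagonal covariance $\boldsymbol\Gamma_{\rm n}$. The prior is Gaussian with positive definite covariance $\boldsymbol\Gamma_{\rm pr}$. After centering and scaling, sensor $i$ reads

$$
y_i=g_i^Tw+\xi_i,\qquad w\sim\mathcal N(0,I),\quad \xi\sim\mathcal N(0,I_d),
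$$

where $w$ and $\xi$ are independent and $g_i^T$ is row $i$ of $G=\boldsymbol\Gamma_{\rm n}^{-1/2}\mathbf F_d\boldsymbol\Gamma_{\rm pr}^{1/2}$. A *model* is any such real matrix $G$. We write $|\cdot|$ for Euclidean and Frobenius norms and for cardinality, and $\preceq$ for the semidefinite order.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $GG^T$, extended by zeros. Our low-rank hypothesis is

$$
\lambda_{n+1}\le\lambda. \tag{2.1}
$$

In [17], $\mathbf F_d\boldsymbol\Gamma_{\rm pr}\mathbf F_d^T$ is split into two matrices, each truncated at a given tolerance. By Weyl's inequality, (2.1) then holds with $n$ the sum of the two ranks, and $\lambda$ the sum of the tolerances divided by the smallest noise variance.

### 2.2. Expected information gain for sensor placement

A design is a set $S\subseteq\{1,\dots,d\}$. Put

$$
H(S)=\sum_{i\in S}g_ig_i^T,\qquad M(S)=I+H(S).
$$

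The posterior covariance of $w$ is $M(S)^{-1}$, and the classical EIG is $\Psi(S)=\frac12\log\det M(S)$. A linear goal has the form $C^Tw$, where $C$ has $k$ linearly independent columns. Its EIG is

$$
\Psi_C(S)=\tfrac12\log\det(C^TC)-\tfrac12\log\det\big(C^TM(S)^{-1}C\big).
$$

GOOED maximizes $\Psi_C(T)$ over $|T|\le r$. We define the *regret* of a design $S$ as its largest shortfall over scalar goals:

$$
\operatorname{Reg}_r(S)=\sup_{c\ne0}\Big[\max_{|T|\le r}\Psi_c(T)-\Psi_c(S)\Big].
$$

**Proposition 2.1.** *We have $\operatorname{Reg}_r(S)\le\varepsilon$ if and only if $M(T)\preceq e^{2\varepsilon}M(S)$ for all $|T|\le r$. In that case, $\Psi_C(S)\ge\max_{|T|\le r}\Psi_C(T)-k\varepsilon$ for every $k$-dimensional linear goal.*

*Proof.* The regret bound says that $M(S)^{-1}\preceq e^{2\varepsilon}M(T)^{-1}$ for all $|T|\le r$, and inversion reverses the order. For the last claim, multiply by $C^T$ and $C$ and take determinants. ∎

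## 3. Goal-free experimental design

### 3.1. The number of sensors for a given regret

Fix integers $r,n\ge1$ and numbers $\lambda,\varepsilon\ge0$. Let $s_*$ be the least $s$ such that every model satisfying (2.1) has a design with $|S|\le s$ and $\operatorname{Reg}_r(S)\le\varepsilon$. The parameter dimension and the number of candidates are unrestricted.

Put $\kappa=e^{2\varepsilon}$. Call $(\lambda,\varepsilon)$ *admissible* in the following two cases, and define

$$
\gamma=\frac{(1+\lambda)\kappa-1}{\kappa(\kappa-1-\lambda)}\quad\text{if }\kappa>1+\lambda,
\qquad\qquad \gamma=1\quad\text{if }\lambda=\varepsilon=0 .
$$

Then $\kappa\gamma\ge1$, with strict inequality exactly when $\lambda>0$.

**Theorem 3.1.** *If $(\lambda,\varepsilon)$ is not admissible, then $s_*=\infty$. Otherwise:*

*(a) $n\lceil\gamma r\rceil\le s_*\le\lceil\gamma rn\rceil+2n-1$.*

*(b) If $\gamma r(\kappa\gamma-1)\ge1$, then $s_*\le\lceil\gamma rn\rceil+n-1$.*

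*(c) If $\gamma r\ge n^2$, then $s_*\ge\lceil\gamma rn\rceil+n-1$.*

*In particular, for admissible $(\lambda,\varepsilon)$ with $\lambda>0$ and all sufficiently large $r$,*

$$
s_*=\lceil\gamma rn\rceil+n-1 .
$$

For example, $\lambda=0.01$ and $\varepsilon=0.05$ give $\gamma\approx1.1$, and (b) applies for $r\ge5$. We prove the upper bounds in Section 3.3 and the lower bounds in Section 4.1. Both use the function

$$
K(\theta,\lambda)=\sup_{t\in\mathbb R}\frac{1+\big(\sqrt\theta\,t+\sqrt{\lambda(1+\theta)}\big)^2}{1+t^2},\qquad\theta>0. \tag{3.1}
$$

This is the largest eigenvalue of a symmetric $2\times2$ matrix with trace $(1+\theta)(1+\lambda)$ and determinant $\theta$. It is therefore the larger root of

$$
q(z)=(z-1)(z-\theta)-\lambda(1+\theta)z=z(z-1-\lambda)-\theta\big((1+\lambda)z-1\big).
$$

Since $q(1)=-\lambda(1+\theta)$, we have $K\ge1$, and $K=1$ exactly when $\lambda=0$ and $\theta\le1$. For $\kappa>1$, we have $K\le\kappa$ exactly when $q(\kappa)\ge0$. Hence

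$$
K(\theta,\lambda)\le\kappa\iff(\lambda,\varepsilon)\text{ is admissible and }\gamma\theta\le1. \tag{3.2}
$$

### 3.2. Swapping optimization with capped leverage

Let $(U_n,\Lambda_n)$ be the $n$ dominant eigenpairs of $GG^T$, and let $v_i^T$ be the rows of $U_n\Lambda_n^{1/2}$. For a set $S$ and weights $x\in(0,1]^S$, define

$$
N_S(x)=\delta I_n+\sum_{i\in S}x_iv_iv_i^T,\qquad t_i(x)=x_i\,v_i^TN_S(x)^{-1}v_i,
$$

where $\delta>0$ is a regularization parameter. We call $t_i(x)$ the leverage of $i$. For $N\succ0$, we repeatedly use that $v^TN^{-1}v\le t$ is equivalent to $vv^T\preceq tN$.

Under the classical objective, one strong sensor can make all others in its direction look unnecessary. To prevent this, we use

$$
\Phi_\beta(S)=\min_{x\in(0,1]^S}\Big[\log\det\big(\delta^{-1}N_S(x)\big)-\beta\sum_{i\in S}\log x_i\Big],\qquad\beta>0. \tag{3.3}
$$

Both terms are nonnegative and the second diverges as any $x_i\to0$, so the minimum is attained. By the Cauchy–Binet formula, the problem is convex in $\log x$. It requires no model solves.

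The minimizer reduces weights until every leverage is at most $\beta$. Such reweighting is known from Cohen et al. [4] and from robust estimation of scatter [14]. We use its optimal value as an objective for selecting sensors.

**Algorithm 3.1 (capped swapping).**

1. **Input:** $v_1,\dots,v_d$, a budget $n\le s<d$, and $\delta>0$.
2. Set $\alpha=n/(s+1-n)$ and choose a threshold $\tau\in[\alpha,\alpha+\alpha^2]$.
3. Start from any $S$ with $|S|=s$.
4. While some $j\notin S$ satisfies $\Phi_\alpha(S\cup\{j\})-\Phi_\alpha(S)>\log(1+\tau)$, replace $S$ by an $s$-element subset of $S\cup\{j\}$ with largest $\Phi_\alpha$.
5. **Output:** $S$.

**Theorem 3.2.** *Algorithm 3.1 terminates. If $\tau>\alpha$, it makes at most $n\log(1+\lambda_1/\delta)\big/\log\frac{1+\tau}{1+\alpha}$ swaps. For its output $S$ there is $x\in(0,1]^S$ such that*

$$
v_jv_j^T\preceq\tau N_S(x)\quad(j\notin S),\qquad
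x_iv_iv_i^T\preceq\tau(1+\tau)N_S(x)\quad(i\in S). \tag{3.4}
$$

*Proof.* We begin with two properties of the minimizing weights.

**Lemma 3.3.** *Let $x$ attain the minimum in (3.3).*

*(i) For every $i$, $t_i(x)\le\beta$, with equality if $x_i<1$.*

*(ii) If $x'\in(0,1]^S$ has $t_i(x')\le\beta$ for all $i$, then $x'\le x$ coordinatewise.*

*Proof.* The derivative of the objective with respect to $\log x_i$ is $t_i(x)-\beta$, which gives (i).

For (ii), suppose that $\mu=\max_ix_i'/x_i>1$, and let $i$ attain the maximum. Then $x_i<1$, so $t_i(x)=\beta$. Since $\delta>0$, we have $N_S(x')\prec\mu N_S(x)$. Thus $t_i(x')>t_i(x)=\beta$, a contradiction. ∎

*Deletion.* We claim that every set $U$ of $s+1$ sensors contains an $i$ with

$$
\Phi_\alpha(U)-\Phi_\alpha(U\setminus\{i\})\le\log(1+\alpha). \tag{3.5}
$$

Let $\beta=n/(s+1)$, so that $\beta/(1-\beta)=\alpha$, and let $x'$ attain $\Phi_\beta(U)$. Its leverages sum to less than $n=\beta|U|$. Some $i$ therefore has $t_i(x')<\beta$, and $x_i'=1$ by Lemma 3.3(i). Consequently

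$$
N_{U\setminus\{i\}}(x')\succeq(1-\beta)N_U(x').
$$

It follows that the restriction of $x'$ to $U\setminus\{i\}$ has all leverages at most $\alpha$, and that $v_i^TN_{U\setminus\{i\}}(x')^{-1}v_i\le\alpha$.

Let $x$ attain $\Phi_\alpha(U\setminus\{i\})$. Lemma 3.3(ii) gives $x\ge x'$ on this set, so $v_i^TN_{U\setminus\{i\}}(x)^{-1}v_i\le\alpha$. Extending $x$ by $x_i=1$ and applying the matrix determinant lemma proves (3.5).

*Termination.* By (3.5), each swap increases $\Phi_\alpha$ by more than $\log\frac{1+\tau}{1+\alpha}\ge0$. There are finitely many designs, and $0\le\Phi_\alpha\le n\log(1+\lambda_1/\delta)$. This proves termination and the bound on the number of swaps.

*The output.* Fix $j\notin S$ and let $x^j$ attain $\Phi_\alpha(S\cup\{j\})$. Put $N_j=N_S(x^j)$ and $\ell=v_j^TN_j^{-1}v_j$. The determinant lemma and the stopping rule give

$$
\log(1+x^j_j\ell)\le\Phi_\alpha(S\cup\{j\})-\Phi_\alpha(S)\le\log(1+\tau).
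$$

If $x^j_j<1$, then the leverage $x^j_j\ell/(1+x^j_j\ell)$ equals $\alpha$. This would give $\alpha<1$ and

$$
1+x_j^j\ell=(1-\alpha)^{-1}>1+\alpha+\alpha^2\ge1+\tau,
$$

which is impossible. Hence $x_j^j=1$ and $v_jv_j^T\preceq\tau N_j$. For $i\in S$, Lemma 3.3(i) now yields

$$
x_i^jv_iv_i^T\preceq\alpha(N_j+v_jv_j^T)\preceq\tau(1+\tau)N_j .
$$

Finally, set $x_i=\max_{j\notin S}x_i^j$. Since $N_S(x)\succeq N_j$ for every $j\notin S$, both inequalities in (3.4) follow. ∎

### 3.3. Regret under low-rank approximation

The algorithm uses only the dominant eigenpairs. The next theorem bounds its regret in the full model.

**Theorem 3.4.** *Assume (2.1), and put $\theta=r\tau$ and $\kappa_0=\max\{K(\theta,\lambda),\theta(1+\tau)\}$. The output of Algorithm 3.1 satisfies*

$$
\operatorname{Reg}_r(S)\le\tfrac12\log\kappa_0+\tfrac12\log(1+\delta).
$$

*Proof.* Fix $w$ and a design $T$ with $|T|\le r$. Let $A=T\cap S$ and $B=T\setminus S$. The singular value decomposition splits $f=Gw$ as $f=h+e$, where

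$$
h_i=v_i^Tu\ \text{ for some }|u|\le|w|,\qquad |e|^2\le\lambda|w|^2 .
$$

Apply (3.4) to $u$, divide the inequalities for $i\in A$ by $1+\tau$, and sum over $T$. This gives

$$
|h_B|^2+\frac1{1+\tau}\sum_{i\in A}x_ih_i^2\le\theta\Big(\delta|w|^2+\sum_{i\in S}x_ih_i^2\Big). \tag{3.6}
$$

Define a seminorm on $\mathbb R^d$ by

$$
\|z\|_*^2=\theta|z_{S\setminus A}|^2+\Big(\theta-\frac1{1+\tau}\Big)_+|z_A|^2 .
$$

Since $x_i\le1$, (3.6) implies $|h_B|^2\le\|h\|_*^2+\theta\delta|w|^2$. Since $S$ and $B$ are disjoint,

$$
\|e\|_*+|e_B|\le\sqrt\theta\,|e_S|+|e_B|\le\sqrt{1+\theta}\,|e|.
$$

The triangle inequality therefore gives

$$
|f_B|\le\big(\|f\|_*^2+\theta\delta|w|^2\big)^{1/2}+\sqrt{\lambda(1+\theta)}\,|w| .
$$

We square this using $(a+b)^2\le\frac{\kappa_0}{\theta}a^2+\frac{\kappa_0}{\kappa_0-\theta}b^2$. The two lower bounds defining $\kappa_0$ give, respectively,

$$
\frac{\kappa_0\lambda(1+\theta)}{\kappa_0-\theta}\le\kappa_0-1,
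\qquad
\frac{\kappa_0}{\theta}\Big(\theta-\frac1{1+\tau}\Big)_+\le\kappa_0-1 .
$$

Thus

$$
|f_B|^2\le\kappa_0|f_{S\setminus A}|^2+(\kappa_0-1)|f_A|^2+(\kappa_0\delta+\kappa_0-1)|w|^2 .
$$

Adding $|w|^2+|f_A|^2$ shows that $w^TM(T)w\le\kappa_0(1+\delta)\,w^TM(S)w$. Proposition 2.1 completes the proof. ∎

*Proof of the upper bounds in Theorem 3.1.* If $d\le s$, use all candidates. Otherwise take $\tau=\alpha$ and let $\delta\to0$. There are finitely many designs, so one of them has regret at most $\frac12\log\kappa_0$. By (3.2), it suffices to check

$$
r\alpha\le1/\gamma\qquad\text{and}\qquad r\alpha(1+\alpha)\le\kappa .
$$

For $s=\lceil\gamma rn\rceil+2n-1$, we have $\alpha\le1/(\gamma r+1)$. Hence

$$
r\alpha\le r\alpha(1+\alpha)\le\frac{r\alpha}{1-\alpha}\le\frac1\gamma\le\kappa,
$$

which proves the upper bound in (a).

For $s=\lceil\gamma rn\rceil+n-1$, we have $\alpha\le1/(\gamma r)$. Hence $r\alpha\le1/\gamma$ and $r\alpha(1+\alpha)\le\gamma^{-1}\big(1+1/(\gamma r)\big)$. The last quantity is at most $\kappa$ under the hypothesis of (b). ∎

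### 3.4. Nonlinear goals and sequential designs

A *sequential design* reads at most $r$ distinct sensors. It chooses each one, possibly at random, from the readings obtained so far. For two fixed designs, the passage from the semidefinite order to arbitrary priors and goals is due to Hansen and Torgersen [7]. Their comparison can be applied one reading at a time.

**Corollary 3.5.** *If $\operatorname{rank}G\le n$, there is a design $S$ with $|S|\le(r+2)n-1$ and the following property. For every distribution of $w$ and every measurable goal $\rho(w)$, the mutual information between $\rho$ and $y_S$ is at least that between $\rho$ and the record of any sequential design with $r$ sensors.*

*Proof.* Theorem 3.1 with $\lambda=\varepsilon=0$ gives $S$ with $H(T)\preceq H(S)$ for all $|T|\le r$. We simulate the sequential design from $y_S$ without using $w$.

Let $T$ be the set of sensors simulated so far, and put $J=H(S)-H(T)$. We maintain a vector $z$ whose law, given $w$ and the simulated record, is $\mathcal N(Jw,J)$. Initially $z=\sum_{i\in S}g_iy_i$.

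Suppose sensor $j$ is requested next. Then $g_jg_j^T\preceq J$, so $g_j\in\operatorname{range}J$ and $\ell=g_j^TJ^\dagger g_j\le1$. With a fresh standard normal variable $\zeta$, set

$$
\tilde y_j=g_j^TJ^\dagger z+\sqrt{1-\ell}\,\zeta,\qquad z'=z-g_j\tilde y_j .
$$

Conditionally, $\tilde y_j\sim\mathcal N(g_j^Tw,1)$ and $\operatorname{Cov}(z,\tilde y_j)=g_j$. Hence $z'$ is independent of $\tilde y_j$ and has the required law with $J-g_jg_j^T$ in place of $J$.

The simulated record thus has the correct law for every $w$, and the data-processing inequality gives the claim. ∎

### 3.5. Random goals

The factor $n$ comes from the least favorable goal. We now let the $k$ columns of $C$ be independent samples from $\mathcal N(0,\Sigma)$, with $\Sigma$ arbitrary and known. We compare the means of the posterior variance

$$
V_C(S)=\operatorname{tr}\big(C^TM(S)^{-1}C\big).
$$

For each scalar goal, minimizing $V_C$ gives the same design as maximizing $\Psi_C$.

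Let $X\sim\chi_k^2/k$ and define

$$
\psi_k(p)=\inf_{t\ge0}\big[tp+\mathbb E(X-t)_+\big],\qquad \nu=\sum_j\frac{\lambda_j}{1+\lambda_j}.
$$

The function $\psi_k:[0,1]\to[0,1]$ is concave and nondecreasing. Every event $E$ satisfies $\mathbb E[X1_E]\le\psi_k(\mathbb P(E))$, with equality for $E=\{X>t\}$.

**Theorem 3.6.** *Let $1\le r\le d$, and let $T(C)$ be any measurable rule selecting at most $r$ sensors. There is a random design $S$, independent of $C$, such that*

$$
\mathbb E\,V_C(S)\le\mathbb E\,V_C(T(C)),\qquad \mathbb E|S|\le d\,\psi_k(r/d)+\nu .
$$

*Moreover, with $L=\log(d/r)$,*

$$
d\,\psi_k(r/d)\le r\big(1+2\sqrt{L/k}+2L/k\big). \tag{3.7}
$$

*Proof.* For $x\in[0,1]^d$, put $M(x)=I+\sum_ix_ig_ig_i^T$ and define $V_C(x)$ accordingly. We use the following result of Dereziński, Liang and Mahoney [5, Section 4].

**Proposition 3.7.** *Draw $S$ with probability proportional to $\det M(S)\prod_{i\in S}x_i\prod_{i\notin S}(1-x_i)$. Then $\mathbb E\,M(S)^{-1}\preceq M(x)^{-1}$ and $\mathbb E|S|\le\sum_ix_i+\operatorname{tr}(I-M(x)^{-1})$.*

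The last trace is at most $\nu$. It therefore suffices to find $x$ with $\sum_ix_i\le d\psi_k(r/d)$ and $\mathbb E V_C(x)\le\mathbb EV_C(T(C))$. We take

$$
x_i=\psi_k\big(\mathbb P(i\in T(C))\big).
$$

The bound on $\sum_ix_i$ follows from concavity and monotonicity.

For the variance bound, we use the ridge regression identity

$$
V_C(x)=\min_{A\in\mathbb R^{d\times k}}\Big[|C-G^TA|^2+\sum_i|a_i|^2/x_i\Big], \tag{3.8}
$$

where $a_i^T$ is row $i$ of $A$ and must vanish if $x_i=0$. Let $A=A(C)$ be the minimizer for the indicator vector of $T(C)$. It is square integrable because $|A|\le|C|$.

We project $A$ onto linear functions of the goal, a device familiar from Rietz's proof of Grothendieck's inequality [16]. Write $C=\Sigma^{1/2}Z$ with $Z$ standard Gaussian, and let $B=\mathbb E[AZ^T]/k$ have rows $b_i^T$. The map $Y\mapsto k^{-1}\mathbb E[YZ^T]Z$ is an orthogonal projection in $L^2$ and fixes $C$. Hence

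$$
\mathbb E|C-G^TBZ|^2\le\mathbb E|C-G^TA|^2 .
$$

If $b_i\neq0$, put $u=b_i/|b_i|$. Since $a_i=0$ unless $i\in T(C)$, and $|Z^Tu|^2\sim\chi_k^2$, the Cauchy–Schwarz inequality gives

$$
k^2|b_i|^2=\big(\mathbb E[u^TZa_i]\big)^2\le\mathbb E\big[|Z^Tu|^21_{i\in T(C)}\big]\,\mathbb E|a_i|^2\le kx_i\,\mathbb E|a_i|^2 .
$$

Thus $\mathbb E|Z^Tb_i|^2=k|b_i|^2\le x_i\mathbb E|a_i|^2$ for every $i$. Substituting $BZ$ in (3.8) proves $\mathbb EV_C(x)\le\mathbb EV_C(T(C))$.

For (3.7), recall that $\log\mathbb Ee^{z(X-1)}\le z^2/(k-2z)$ for $0<z<k/2$ [11]. On an event $E$ of probability $r/d$, Jensen's inequality gives

$$
\mathbb E[X-1\mid E]\le\frac z{k-2z}+\frac Lz .
$$

The infimum over $z$ is $2\sqrt{L/k}+2L/k$. ∎

For a scalar goal and $10$ of $75$ candidates, the sizes used in [17], the factor $d\psi_1(r/d)/r$ is about $3.9$. By (3.7), the factor tends to one when $k/\log(d/r)\to\infty$.

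## 4. Examples

### 4.1. Models attaining the bounds

Let $\{u_a\}$ be a finite family of unit vectors in $\mathbb R^n$. For each $a$, create $s+r$ candidates of type $a$. The parameter is $w=(p,z)\in\mathbb R^n\times\mathbb R^d$, and a sensor $i$ of type $a$ observes

$$
g_i^Tw=L\,u_a^Tp+\sqrt\lambda\,z_i, \tag{4.1}
$$

where $L>0$. Then $GG^T$ is $\lambda I$ plus a matrix of rank at most $n$, so (2.1) holds.

**Proposition 4.1.** *Let $R>0$. Suppose that, for all nonnegative integers $(m_b)$ with $\sum_bm_b\le s$, some type $a$ satisfies*

$$
\sum_bm_b(u_b^Tu_a)^2\le R. \tag{4.2}
$$

*If for every $L$ the model (4.1) has a design with at most $s$ sensors and regret at most $\varepsilon\ge0$, then $K(r/R,\lambda)\le e^{2\varepsilon}$.*

*Proof.* Let $S$ be such a design, and choose $a$ from (4.2) for its type counts. Let $T$ consist of $r$ sensors of type $a$ outside $S$. Put $\theta=r/R$, fix $t\in\mathbb R$, and set

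$$
(e_1,e_2)=\frac{(1,\sqrt\theta)}{\sqrt{1+\theta}},\qquad h=t+\sqrt\lambda\,e_2,\qquad p=\frac{h\,u_a}{L\sqrt R}.
$$

Take $z_i=e_1/\sqrt r$ on $T$, $z_i=-e_2u_b^Tu_a/\sqrt R$ on sensors of type $b$ in $S$, and $z_i=0$ elsewhere. By (4.2),

$$
|w|^2\le1+\frac{h^2}{L^2R},\qquad w^TH(S)w\le t^2,\qquad
w^TH(T)w=\big(\sqrt\theta\,t+\sqrt{\lambda(1+\theta)}\big)^2 .
$$

With $\kappa=e^{2\varepsilon}\ge1$, Proposition 2.1 gives

$$
\big(\sqrt\theta\,t+\sqrt{\lambda(1+\theta)}\big)^2\le\kappa t^2+(\kappa-1)\Big(1+\frac{h^2}{L^2R}\Big).
$$

Let $L\to\infty$ and compare with (3.1). ∎

*Proof of the lower bounds in Theorem 3.1.* Condition (4.2) always holds with $R=s+1$. By Proposition 4.1 and (3.2), $s_*=\infty$ unless $(\lambda,\varepsilon)$ is admissible. In the admissible case, the same two facts show that $s_*>s$ whenever (4.2) holds with some $0<R<\gamma r$.

For (a), take an orthonormal basis and $s=n\lceil\gamma r\rceil-1$. Some type is used at most $\lceil\gamma r\rceil-1<\gamma r$ times, which proves the bound. This also proves (c) for $n=1$.

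For (c) with $n\ge2$, we use a simplex with one distinguished vertex. Put

$$
D=\lceil\gamma rn\rceil+n-1,\qquad s=D-1,\qquad\omega=D/n,\qquad R=\omega-1 .
$$

Then $0<R<\gamma r$. Write $D=(n+1)\mu+j$ with integers $\mu$ and $0\le j\le n$. Set $\mu_0=\mu+j$ and $\mu_1=\dots=\mu_n=\mu$.

Since $D\ge n^3$, we have $\mu\ge n(n-1)\ge(n-1)j$. Together with $\omega=\mu+\mu_0/n$, this gives $\mu\le\mu_0\le\omega\le2\mu$. The numbers $\sigma_a=\omega/\mu_a-1$ therefore satisfy

$$
0\le\sigma_0\le\sigma_1=\dots=\sigma_n\le1 .
$$

Let $\pi\in\mathbb R^{n+1}$ have entries $\sqrt{1-\mu_a/\omega}$. It is a unit vector, so $I-\pi\pi^T$ is the Gram matrix of $n+1$ vectors in $\mathbb R^n$ whose outer products sum to $I_n$. Their squared norms are $\mu_a/\omega$. Normalizing them gives unit vectors $u_0,\dots,u_n$ with

$$
\sum_a\mu_au_au_a^T=\omega I_n,\qquad(u_a^Tu_b)^2=\sigma_a\sigma_b\quad(a\ne b).
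$$

To check (4.2), we may increase the counts until $\sum_bm_b=s$. The integers $\Delta_b=m_b-\mu_b$ then sum to $-1$. Choose $a=0$ if $\Delta_0<0$, and otherwise choose any $a$ with $\Delta_a<0$. In both cases,

$$
\sum_{b\ne a}\Delta_b\sigma_b\le\sigma_1\sum_{b\ne a}\Delta_b=\sigma_1(-1-\Delta_a),
$$

and $-1-\Delta_a\ge0$. Hence

$$
\sum_bm_b(u_b^Tu_a)^2=\omega+\Delta_a+\sigma_a\sum_{b\ne a}\Delta_b\sigma_b\le\omega-1=R .
$$

Thus $s_*\ge D$. ∎

The same estimates cover equal budgets. Take $s=r$ in Theorem 3.4, and use an orthonormal basis with $R=r/n$ in Proposition 4.1. As $r\to\infty$, the worst-case regret of the best goal-free design under (2.1) tends to $\frac12\log K(n,\lambda)$. For exact rank $n$, this limit is $\frac12\log n$.

### 4.2. Comparison with the classical design

The classical EIG cannot replace the capped objective in these guarantees.

**Proposition 4.2.** *Let $r,n\ge2$ and $s\ge n$. There is a model of rank $n$ in which every $s$-sensor design that is optimal for $\Psi$ under single swaps, and hence every global maximizer, satisfies*

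$$
\operatorname{Reg}_r(S)\ge\tfrac12\log\Big(1+\frac{(r-1)(n-1)}{s+n}\Big).
$$

*Proof.* Let $\eta=(n-1)/(s+n)<1/2$, and let $u_1,\dots,u_n$ be the standard basis. The rows of $G$ are one strong sensor $u_1$, then $r-1$ weak sensors $\sqrt{2\eta}\,u_1$, and $s$ copies of each of $u_2,\dots,u_n$.

Suppose $S$ contains a weak sensor. If it omits the strong one, exchanging the two increases $\Psi$. Otherwise, deleting the weak sensor divides $\det M(S)$ by at most $1+\eta$. Some other direction has at most $(s-2)/(n-1)$ sensors, and adding one there multiplies the determinant by at least

$$
1+\frac{n-1}{s+n-3}>1+\eta .
$$

A swap-optimal design therefore contains no weak sensor. Its posterior precision for the goal $u_1^Tw$ is at most $2$, whereas the $r$ sensors in that direction give $2+2\eta(r-1)$. ∎

To guarantee a small regret $\varepsilon$ on models of rank $n$, the classical design thus needs $\Omega(rn/\varepsilon)$ sensors. The design of Theorem 3.1 has no regret with $(r+2)n-1$.

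### 4.3. Sharpness for random goals

**Proposition 4.3.** *Fix $k$, and let $d\to\infty$ with $r/d\to p\in(0,1)$. There are models with $\nu<1$ and Gaussian goals for which every random design $S$ that is independent of $C$ and satisfies $\mathbb EV_C(S)\le\mathbb E\min_{|T|\le r}V_C(T)$ has*

$$
\mathbb E|S|\ge(1-o(1))\,d\,\psi_k(p).
$$

*Proof.* Take $G=d^{-1/2}I_d$ and $\Sigma=I_d$, so that $\nu=d/(d+1)$. Let $X_i$ be the squared norm of row $i$ of $C$, divided by $k$. These are independent copies of $X$, and

$$
V_C(S)=|C|^2-\frac{k}{d+1}\sum_{i\in S}X_i .
$$

For $S$ independent of $C$, the sum has mean $\mathbb E|S|$. For the goal-oriented optimum, it is the sum of the $r$ largest $X_i$.

Choose $t$ with $\mathbb P(X>t)=p$, and let $N$ count the $X_i$ above $t$. The sum of the $r$ largest values is at least $\min\{1,r/N\}\sum_iX_i1_{X_i>t}$. After division by $d$, this converges almost surely to $\psi_k(p)$. Fatou's lemma finishes the proof. ∎

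## 5. Conclusions

For linear Gaussian models with independent scalar sensors, the low-rank structure that makes GOOED computable also limits what it can gain. Under (2.1), and for admissible tolerances, $r$ goal-oriented sensors can be replaced by $\gamma rn+O(n)$ goal-free ones. The examples attain the leading term in all cases, and the exact count when $\lambda>0$ and $r$ is large. For Gaussian random goals and mean posterior variance, the sharp factor at sampling fraction $p$ is $\psi_k(p)/p$, up to the additive effective dimension.

These bounds are informative only when the number of candidates exceeds them, and the extremal models are not derived from a particular PDE. We have not determined the exact additive term when the conditions in Theorem 3.1(b) and (c) do not both hold, which includes $\lambda=0$. We also do not know whether the term $\nu$ in Theorem 3.6 is necessary.
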